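# Gain Retention Without Gaussians: A Sharp Law for Gradient-Based Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based data selection ranks training examples against a reference gradient estimated from a small validation set. The SUADS paper showed that, if training updates and validation gradients are both Gaussian, estimation noise multiplies the gain over random selection by a positive factor that does not depend on the budget. We remove both Gaussian assumptions. For any fixed pool and any validation distribution with finite, nonzero score variances, we give an explicit formula for the retained gain with a dimension-free error bound. For bounded utilities and bounded kurtosis, the error is of order $q^{1/3}+M^{-1/2}$, where $q$ is the noise parameter of the Gaussian theory and $M$ is the validation size. We prove that no formula can improve either exponent. We then characterize the pools on which retention is independent of the budget, and show that selection can lose to random sampling even at first order. In the original isotropic model, we sharpen the error of the known formula and prove that no algorithm has a better worst-case retention.

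## 1 Introduction

Targeted fine-tuning often begins by keeping the $K$ training examples whose updates align best with the mean gradient of $M$ validation examples (Xia et al., 2024). Since that mean is noisy, the selected set achieves only a fraction $\rho$ of the best possible gain over random selection.

The main theorem of the SUADS paper (Anonymous, 2026) computes this fraction. Suppose that training updates are independent isotropic Gaussians, and that validation gradients are Gaussian with mean $\mu$ and variance $\sigma^2$ in each direction of an $r$-dimensional subspace containing $\mu$. Then, to first order in the step size,

$$
\mathbb E\rho\approx\rho_0:=\bigl(1+(r-1)q_0\bigr)^{-1/2}\quad\text{when } q_0:=\frac{\sigma^2}{M\|\mu\|^2}\text{ is small.}\tag{1}
$$

The proof uses Gaussian regression across the pool, as does its anisotropic extension. It therefore gives no information about a particular pool, which may be clustered, skewed or full of duplicates. Its authors also note that their analysis does not explain why several selectors perform worse than random in their experiments.

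We show that small noise in every single direction suffices for a retention law, whatever the pool looks like. The law depends on two numbers per example: its true utility and the standard error of its score. Our contributions are the following.

- **A distribution-free law.** Theorem 1 gives the retention for an arbitrary pool under non-Gaussian validation noise. Theorem 2 shows that its rates are optimal.
- **The exact scope of the Gaussian formula.** Theorem 3 identifies the large pools whose retention is independent of the budget. Outside this class, retention can be close to $-1$ even when the reference has cosine close to $1$ with the true gradient.
- **A bound for every algorithm.** Theorem 4 shows that top-$K$ selection is exactly minimax in the isotropic model. It also reduces the relative error in (1) from $O(\sqrt{q_0})$ to $q_0\rho_0^2$.
- **A safeguard.** Proposition 1 shows that studentized scores cannot lose to random selection by more than an explicit error term.

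## 2 Preliminaries

### 2.1 Gradient-Based Selection and Its Existing Analyses

Let $x_1,\dots,x_N\in\mathbb R^P$ be the negative parameter updates of the training examples. Let $v_1,\dots,v_M$ be independent copies of a validation gradient $v$, with mean $\mu$ and sample mean $\hat\mu$. To first order, training on a set $S$ lowers the population loss by $\sum_{i\in S}\langle x_i,\mu\rangle$. We use this first-order utility throughout.

The closest result is that of Anonymous (2026, Theorems 1, 3 and 6), from which we take the problem and the notion of retention. Fan et al. (2026) compute the gain of online selection for Gaussian candidate utilities, conditionally on the scoring reference. Nayak et al. (2026) bound the advantage of query-aware selection over random sampling. None of these gives a formula for the gain on a general pool with a noisy reference.

### 2.2 Other Related Work

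The Gaussian identity behind (1) parallels the breeder's equation (Falconer & Mackay, 1996). Replacing a top-$K$ rule by a fixed threshold is classical for *independent* scores, in order sampling (Rosén, 1997) and in ranking with unequal precisions (Henderson & Newton, 2016; Gu & Koenker, 2023). That literature compares raw and standardized scores and observes that raw scores favor noisy units. Denrell & Liu (2012) show that unequal noise can make top performers less able than lower-ranked ones. The form of our formula comes from these independent models. Our task is to prove it when all $N$ scores are computed from the same $M$ non-Gaussian vectors.

Empirical distributions of correlated Gaussian coordinates are studied by Delattre & Roquain (2016) and Reeves (2017). Our Lemma 3 adapts a smoothing argument of Bobkov & Götze (2010), who obtain cube-root rates for empirical distribution functions under a Poincaré inequality and a density bound. We assume neither. Their role is taken by Lemma 1, which combines Hoeffding's (1948) decomposition with Esseen's (1945) smoothing, and by a weighted anti-concentration bound.

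## 3 Analysis of Gain Retention

### 3.1 Main Results

**Problem setup.** Fix the pool and a budget $1\le K<N$, and put $\alpha=K/N$. Translating all updates changes neither the ranking nor the gain over random selection, so we assume $\sum_i x_i=0$. Write $\operatorname{av}a_i=N^{-1}\sum_i a_i$. The utility, score and standard error of example $i$ are

$$
u_i=\langle x_i,\mu\rangle,\qquad Y_i=\langle x_i,\hat\mu\rangle,\qquad s_i=\sqrt{\operatorname{Var}Y_i}.
$$

Let $\hat S$ index the $K$ largest scores, with ties broken by index. We write $\Phi,\phi$ for the standard normal distribution function and density. The letter $C$ denotes absolute constants.

**Definition 1 (Retention on a fixed pool).** For utilities that are not all zero, set

$$
G(S)=\frac1N\sum_{i\in S}u_i,\qquad \Gamma=\max_{|S|=K}G(S),\qquad \rho=G(\hat S)/\Gamma .
$$

*Remark.* Random selection has expected gain zero. Anonymous (2026) averages the numerator and denominator over a random pool. Our bounds hold pool by pool, so they can be averaged over any pool distribution independent of the validation data.

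**Assumption 1.** *The vector $v$ has a finite covariance $\Sigma$, and every $s_i$ is positive.*

Three quantities control our errors. With $V_i=\langle x_i,v-\mu\rangle/(\sqrt M s_i)$, which has variance one, they are

$$
\omega^2=\frac{\|\operatorname{Cov}Y\|_{\rm op}}{N},\qquad 
\lambda=\frac{\|\operatorname{Corr}Y\|_{\rm op}}{N},\qquad 
\epsilon^2=\operatorname{av}\epsilon_i^2,\quad \epsilon_i^2=\mathbb E\bigl[V_i^2\min(1,V_i^2/M)\bigr].
$$

We also put $\sigma_u^2=\operatorname{av}u_i^2$ and $q=\omega^2/\sigma_u^2$.

*Remark.* If $\Sigma_{\rm tr}=\operatorname{av}x_ix_i^\top$, then

$$
q=\frac{\|\Sigma_{\rm tr}^{1/2}\Sigma\,\Sigma_{\rm tr}^{1/2}\|_{\rm op}}{M\,\mu^\top\Sigma_{\rm tr}\mu}.
$$

This is the parameter that Anonymous (2026, Theorem 6) requires to be small, and it reduces to $q_0$ under isotropy. It measures noise in the worst single direction, so it can be small while each score is very noisy. For a fixed pool and validation distribution, $\epsilon\to0$ as $M\to\infty$. Moreover, $\epsilon^2\le\operatorname{av}\mathbb EV_i^4/M$.

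Let $t$ be the unique solution of the first equation below, and define the predicted gain and retention by the other two:

$$
\operatorname{av}\Phi\Bigl(\frac{u_i-t}{s_i}\Bigr)=\alpha,\qquad 
G_*=\operatorname{av}u_i\,\Phi\Bigl(\frac{u_i-t}{s_i}\Bigr),\qquad \rho_*=\frac{G_*}{\Gamma}.\tag{2}
$$

**Theorem 1 (Distribution-free gain retention).** *Under Assumption 1, let $B>0$ and $\mathcal T(B)=\operatorname{av}(|u_i|-B)_+$.*

1. ***Retention law.*** *For every pool and budget,*
$$
\mathbb E|G(\hat S)-G_*|\le\mathcal T(B)+C\bigl((B\omega^2)^{1/3}+B\epsilon\bigr).\tag{3}
$$
*In particular,*
$$
\mathbb E|\rho-\rho_*|\le C\,\frac{\sigma_u}{\Gamma}\times
\begin{cases} b\,(q^{1/3}+\epsilon)&\text{if }\max_i|u_i|\le b\sigma_u,\\[2pt] q^{1/4}+\epsilon^{1/2}&\text{always.}\end{cases}\tag{4}
$$

2. ***Gaussian validation gradients.*** *If $v$ is Gaussian, the $\epsilon$ terms can be dropped. For each $L\ge1$, with probability at least $1-e^{-L}$,*
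$$
|G(\hat S)-G_*|\le\mathcal T(B)+C(LB\omega^2)^{1/3}.
$$

3. ***Other scores.*** *Suppose instead that $Y_i=\langle\tilde x_i,\hat\mu\rangle$ for arbitrary fixed features $\tilde x_i$. Compute $s_i>0$, $\lambda$ and $\epsilon$ from these features, and replace $u_i$ by $\mathbb EY_i$ inside $\Phi$ in (2). Then, for any utilities $u_i$,*
$$
\mathbb E|G(\hat S)-G_*|\le\mathcal T(B)+CB(\sqrt\lambda+\epsilon).
$$

*Proof Sketch.* We compare top-$K$ selection with thresholding at $t$. Both select $K$ examples on average in the model (2), so we may measure utilities from $t$. Scores within $\delta$ of $t$ then cost $O(\delta)$ in total, however they cluster. A local variance bound shows that the two rules disagree on only an $O(\omega^2/\delta^2+\epsilon)$ fraction of the other examples. Balancing $\delta$ against $B\omega^2/\delta^2$ gives (3). The main work is to prove the variance bound for non-Gaussian $v$. Appendix A.2 has the full proof. □

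**Implications.** The dimension $P$ does not enter the bounds, and no relation between $N$ and $M$ is needed. Correlations between scores affect the error term but not the prediction. Part 3 covers cosine scores and projected features. Since its utilities are arbitrary, it also covers a reference drawn from a single cluster or from a shifted distribution.

To show that the rates are sharp, let $\Delta=\inf_{g\in\mathbb R}\mathbb E|G(\hat S)-g|$. This is the error of the best deterministic prediction, even one that knows the whole instance.

**Theorem 2 (Optimality of the rates).** *There is a constant $c>0$ such that each of the following holds along some sequence of instances with $\max_i|u_i|\le2$ and $\alpha\in[0.07,0.5]$.*

- *(a) $v$ is Gaussian, $\sigma_u,\Gamma\ge c$, $q\to0$, and $\Delta\ge cq^{1/3}$.*
- *(b) $v$ is Gaussian, $q\to0$, and $\Delta\ge c\sigma_uq^{1/4}$.*
- *(c) $v$ is Gaussian, $\sigma_u,\Gamma\ge c$, $\lambda\to0$, and $\Delta\ge c\sqrt\lambda$.*
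- *(d) $\mathbb EV_i^4=6$ for all $i$, $\sigma_u,\Gamma\ge c$, $M\to\infty$, $q,\lambda\le M^{-2}$, and $\Delta\ge cM^{-1/2}$.*

*Proof Sketch.* For (a) and (b), place a fraction $w$ of the pool at the threshold, with a shared noise of size $w$. This gives $\omega^2$ of order $w^3$ but moves the gain by $w$. For (c) and (d), let the signal-to-noise ratio fluctuate. See Appendix A.3. □

### 3.2 When Retention Is Independent of the Budget

Describe a large pool by a random pair $(\mathsf U,\mathsf S)$ of utility and standard error, where $\mathsf S>0$ and $\mathsf U$ is nonconstant with mean zero. Multiplying $M$ by $\beta^2$ divides every standard error by $\beta$. With $\xi$ an independent standard normal variable, define

$$
\rho_\infty(\alpha,\beta)=\frac{\mathbb E[\mathsf U\,\mathbf 1\{\beta\mathsf U+\mathsf S\xi>t\}]}{\Gamma_{\mathsf U}(\alpha)},\qquad\text{where }\Pr(\beta\mathsf U+\mathsf S\xi>t)=\alpha .
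$$

Here $\Gamma_{\mathsf U}(\alpha)$ is the integral of the quantile function of $\mathsf U$ over $[1-\alpha,1]$.

**Corollary 1.** *Suppose that the empirical law of $(u_i,s_i)$ converges weakly to that of $(\mathsf U,\mathsf S)$, with uniformly integrable utilities. If $K/N\to\alpha\in(0,1)$ and $\omega,\epsilon\to0$, then $\rho\to\rho_\infty(\alpha,1)$ in $L^1$.*

**Theorem 3 (Scope of the multiplicative law).** *Let $\mathsf U$ have no atoms, and let $\mathbb E\mathsf U^2$ and $\mathbb E\mathsf S^2$ be finite. Then $\rho_\infty(\alpha,\beta)$ is independent of $\alpha$ for every $\beta>0$ if and only if $\mathsf U/\mathsf S$ is a centered Gaussian independent of $\mathsf S$. In that case,*

$$
\rho_\infty(\alpha,\beta)=\Bigl(1+\frac{\mathbb E\mathsf S^2}{\beta^2\,\mathbb E\mathsf U^2}\Bigr)^{-1/2}.\tag{5}
$$

*Proof Sketch.* Integrating the gain in $\beta$ shows that all the variables $\beta\mathsf U+\mathsf S\xi$ have the same law up to scale. This determines the conditional law of $\mathsf U$ given $\mathsf S$. See Appendix A.4. □

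*Remark.* Equation (5) is the large-$r$ form of (1). The Gaussian formula thus extends to many non-Gaussian pools, including all those with Gaussian utilities and equal standard errors. Under the hypotheses of Theorem 3, it is also the only possible budget-independent law.

### 3.3 A Bottleneck for Every Algorithm

Equation (1) concerns one selector. The next result covers every selection rule, meaning every possibly randomized map from the pool and $v_1,\dots,v_M$ to a set of size $K$.

**Theorem 4 (Exact minimax retention).** *Let $v\sim\mathcal N(\mu,\sigma^2\mathbf P)$, where $\sigma>0$ and $\mathbf P$ is a rank-$r$ orthogonal projector. Let $\mu$ lie on a fixed centered sphere of positive radius in the range of $\mathbf P$, and put $\Psi=\mathbb E\cos\langle\hat\mu,\mu\rangle$.*

1. *For every fixed pool and uniformly distributed $\mu$, every selection rule satisfies $\mathbb EG\le\Psi\,\mathbb E\Gamma$. Top-$K$ selection attains equality.*
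2. *Suppose the centered pool is random, independent of the validation data and orthogonally invariant in law, with $0<\mathbb E\Gamma<\infty$. Then top-$K$ selection has $\mathbb EG/\mathbb E\Gamma=\Psi$ at every $\mu$, and no rule has a larger worst-case ratio.*
3. *For all $r\ge1$ and $q_0>0$, we have $|\Psi/\rho_0-1|\le q_0\rho_0^2$.*

*Proof Sketch.* The posterior mean of $\mu$ points along $\hat\mu$, which makes top-$K$ selection Bayes optimal. See Appendix A.5. □

*Remark.* Part 2 includes the model behind (1), for all $N$ and $K$. In that model, no processing of the validation gradients can raise the worst-case retention.

## 4 Studentized Selection

If all $s_i$ equal $s$, then $u_i\Phi((u_i-t)/s)\ge u_i\Phi(-t/s)$ for every $i$, so $G_*\ge0$. A negative prediction in (2) therefore requires unequal standard errors, which suggests equalizing them.

Take a second, independent validation sample $v'_1,\dots,v'_M$ with sample mean $\bar v'$, and put

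$$
\hat s_i^2=M^{-2}\sum_j\langle x_i,v_j'-\bar v'\rangle^2 .
$$

The *studentized selector* keeps the $K$ largest values of $Y_i/\hat s_i$, dividing by $1$ when $\hat s_i=0$. The pool must be centered first, since this ranking is not translation invariant.

**Proposition 1.** *Under Assumption 1, the studentized selector satisfies $\mathbb EG\ge-C\max_i|u_i|\,(\sqrt\lambda+\epsilon)$ for every pool and budget.*

The proof is in Appendix A.6.

## 5 Worked Examples

Both examples use $P=N\to\infty$, the centered coordinate vectors as the pool, and a reference $\hat\mu$ with independent Gaussian coordinates. The budget is $5\%$, and Corollary 1 applies.

**Worse than random.** Let $(\mathsf U,\mathsf S)$ be $(1,1)$ or $(-1,5)$ with equal probability. The Gaussian formula (5) would give $14^{-1/2}\approx0.27$. However, $\Phi(-1.28)>0.1$ forces $t>5.4$. The selected good examples therefore make up at most $\Phi(-4.4)/2<3\times10^{-6}$ of the pool, and $\rho_\infty<-0.999$. Dividing the scores by their standard errors gives $t\approx2.32$ and a retention of about $0.88$.

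**An accurate reference is not enough.** Replace a fraction $\eta$ of this pool by examples with uncentered utility $-\eta^{-2/3}$ and standard error $1$. They contribute only $\eta^{1/3}$ to the mean absolute utility, so $\rho_\infty<-0.999$ still holds for small $\eta$. They contribute $\eta^{-1/3}$ to $\|\mu\|^2/N$, so the limiting cosine between $\hat\mu$ and $\mu$ tends to $1$ as $\eta\to0$.

## 6 Conclusion

When validation noise is small in every direction and each score averages enough samples, retention is determined by the utilities and standard errors of the pool through (2). The rates of this approximation cannot be improved. The Gaussian multiplicative law is its budget-independent case, and unequal standard errors give a first-order mechanism for losing to random selection.

## A Proofs

### A.1 Setup and Auxiliary Lemmas

Let $V_{ij}$ be $V_i$ evaluated at $v_j$, and put

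$$
Z_i=(Y_i-\mathbb EY_i)/s_i=M^{-1/2}\sum_jV_{ij}.
$$

We write $\|\cdot\|_2$ for the $L^2$ norm and $\xi$ for a standard normal variable. Since $y\min(1,y)\ge y-1/4$ for $y\ge0$,

$$
3/(4M)\le\epsilon_i^2\le1.\tag{6}
$$

We use the following published facts. The last three can be found in Boucheron et al. (2013).

- **Berry–Esseen bound with two moments** (Chen & Shao, 2001, Theorem 2.1). Together with Cauchy–Schwarz, it gives
$$
\sup_z|\Pr(Z_i\le z)-\Phi(z)|\le4.1\,\mathbb E\bigl[V_i^2\min(1,|V_i|/\sqrt M)\bigr]\le4.1\,\epsilon_i.\tag{7}
$$
- **Efron–Stein inequality.** If $F$ is a function of independent variables and $F_j$ does not depend on the $j$th, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.
- **Gaussian Poincaré inequality.** $\operatorname{Var}f(\xi)\le\mathbb Ef'(\xi)^2$.
- **Gaussian isoperimetry.** If a set has standard Gaussian measure at least $1/2$, its $\sqrt{2L}$-neighborhood has measure at least $1-e^{-L}$.

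Let $\psi$ be the distribution function of the symmetric triangular density on $[0,1]$. It equals $2y^2$ on $[0,\frac12]$ and $1-2(1-y)^2$ on $[\frac12,1]$. Thus $0\le\psi'\le2$, the function $\psi'$ is $4$-Lipschitz, and

$$
\psi'(y)^2\le8\bigl(\mathbf 1\{y>0\}-\psi(y)\bigr).\tag{8}
$$

In both lemmas below, $f_i(z)=\psi((z-z_i)/h_i)$, with arbitrary $z_i\in\mathbb R$ and $h_i>0$.

**Lemma 1 (Fluctuations of an average of scores).** *Let $a_i\in\mathbb R$ and $c_i>0$, and put $\omega_c^2=N^{-1}\|\operatorname{Cov}((c_iV_i)_i)\|_{\rm op}$. Then*

$$
\operatorname{av}a_i\bigl(f_i(Z_i)-\mathbb Ef_i(Z_i)\bigr)=X+\mathcal R,
$$

*where*

$$
\mathbb EX^2\le C\omega_c^2\operatorname{av}\frac{a_i^2}{c_i^2}\Bigl(\operatorname{Var}f_i(Z_i)+\frac{\epsilon_i^2}{h_i^2}\Bigr),\qquad \mathbb E|\mathcal R|\le C\operatorname{av}|a_i|\epsilon_i .
$$

*Proof.* **Step 1: terms that are linear in one sample.** For $A\subseteq\{1,\dots,M\}$, let $j_n(A)$ be its $n$th smallest element. Let $\mathcal H_{i,n}$ be the closed subspace of complex $L^2$ consisting of the sums

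$$
F_i=\sum_{|A|\ge n}V_{i,j_n(A)}\,g_{i,A}.
$$

Here $g_{i,A}$ is a square-integrable function of $(v_j)_{j\in A\setminus\{j_n(A)\}}$ with mean zero in each argument. It is a constant when $|A|=1$.

Terms with different $A$ are orthogonal, even for different $i$, as one sees by integrating out a variable in the symmetric difference. For fixed $A$, conditioning on every sample except $v_{j_n(A)}$ gives

$$
\|\operatorname{av}V_{i,j_n(A)}g_{i,A}\|_2^2\le\omega_c^2\operatorname{av}\|g_{i,A}\|_2^2/c_i^2 .
$$

Summing over $A$, we obtain, for each fixed $n$,

$$
\|\operatorname{av}F_i\|_2^2\le\omega_c^2\operatorname{av}\|F_i\|_2^2/c_i^2\qquad(F_i\in\mathcal H_{i,n}).\tag{9}
$$

Now fix $i$ and drop it from the notation, so that $\epsilon$ means $\epsilon_i$ for the rest of this proof. We will construct a decomposition

$$
f(Z)-\mathbb Ef(Z)=\sum_{n=1}^MF_n+F_\infty\tag{10}
$$

with

$$
F_n\in\mathcal H_n,\qquad\|F_n\|_2\le C3^{-n}\Bigl(\sqrt{\operatorname{Var}f(Z)}+\frac\epsilon h\Bigr),\qquad\mathbb E|F_\infty|\le C\epsilon .
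$$

The lemma then follows by applying (9) for each $n$, summing with the triangle inequality, and taking real parts.

If $\epsilon>1/8$, take $F_1=\dots=F_M=0$. Otherwise put $T=1/(8\epsilon)\ge1$. By (6), $M\ge48$ in this case.

**Step 2: one frequency.** Let $0<|\theta|\le T$, $x=\theta/\sqrt M$ and $b=\epsilon\max(1,|\theta|)\le1/8$. Orthogonal projection onto the span of $1$ and $V_j$ gives

$$
e^{\mathrm ixV_j}=\varphi+\ell V_j+R_j .
$$

Put $D_j=\ell V_j+R_j$, $\nu=\|R_j\|_2^2$ and $d=|\ell|^2+\nu=1-|\varphi|^2$. The bound $|e^{\mathrm iy}-1-\mathrm iy|\le2|y|\min(1,|y|)$ implies

$$
\|e^{\mathrm ixV_j}-1-\mathrm ixV_j\|_2\le2|x|b .
$$

Both $\sqrt\nu$ and $|\ell-\mathrm ix|$ are therefore at most $2|x|b$. It follows that

$$
|\ell|\ge\tfrac34|x|,\qquad\sqrt{\nu/d}\le\tfrac83b\le\tfrac13 .
$$

Expanding the product over $j$ gives $e^{\mathrm i\theta Z}-\mathbb Ee^{\mathrm i\theta Z}=\sum_{A\ne\emptyset}\varphi^{M-|A|}\prod_{j\in A}D_j$. For $A=\{j_1<\dots<j_k\}$, split the product at its first linear factor:

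$$
\prod_{j\in A}D_j=\sum_{n=1}^kR_{j_1}\cdots R_{j_{n-1}}(\ell V_{j_n})D_{j_{n+1}}\cdots D_{j_k}+\prod_{j\in A}R_j .
$$

Collecting terms, we get $e^{\mathrm i\theta Z}-\mathbb Ee^{\mathrm i\theta Z}=\sum_nE_n(\theta)+E_\infty(\theta)$, with $E_n(\theta)\in\mathcal H_n$. By orthogonality in $A$,

$$
\|E_n(\theta)\|_2^2=\sum_{|A|\ge n}|\varphi|^{2(M-|A|)}\nu^{n-1}|\ell|^2d^{|A|-n}\le(\nu/d)^{n-1}\operatorname{Var}e^{\mathrm i\theta Z}.
$$

Since $\operatorname{Var}e^{\mathrm i\theta Z}\le\min(1,\theta^2)$, we have $\|E_1(\theta)\|_2\le|\theta|$ and

$$
\|E_n(\theta)\|_2\le24\cdot3^{-n}\epsilon|\theta|\qquad(n\ge2).\tag{11}
$$

For the part with no linear factor,

$$
\|E_\infty(\theta)\|_2^2=(|\varphi|^2+\nu)^M-|\varphi|^{2M}\le M\nu(1-|\ell|^2)^{M-1}\le4\theta^2b^2e^{-\theta^2/2}.\tag{12}
$$

Finally, $E_\infty(\theta)$ and every $E_n(\theta)$ with $n\ge2$ are orthogonal to $\mathcal H_1$. Indeed, in each of their terms the factor depending on $v_{j_1}$ is $R_{j_1}$, which is orthogonal to $V_{j_1}$.

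**Step 3: smoothing.** Let $\zeta$ have density proportional to $(\sin(y/4)/y)^4$. Then $\mathbb E|\zeta|<\infty$, and its characteristic function vanishes outside $[-1,1]$. Put $g(z)=\mathbb Ef(z+\zeta/T)$. Since $f'$ is a probability density, (7) gives

$$
\mathbb E|f(Z+y)-f(Z)|\le\int f'(z)\Pr(|Z-z|\le|y|)\,dz\le|y|+C\epsilon .
$$

Together with $f'\le2/h$, this yields

$$
\mathbb E|g(Z)-f(Z)|\le C\epsilon,\qquad\sup|g-f|\le C\epsilon/h.\tag{13}
$$

By Fourier inversion, $g'(z)=\int_{-T}^T\kappa(\theta)e^{\mathrm i\theta z}d\theta$, where

$$
|\kappa(\theta)|\le\frac1{2\pi}\Bigl(\frac{\sin(h\theta/4)}{h\theta/4}\Bigr)^2 .
$$

In particular, $|\kappa|\le1$ and $\int|\kappa|\le2/h$. Integrating in $z$ and centering,

$$
g(Z)-\mathbb Eg(Z)=\int_{-T}^T\frac{\kappa(\theta)}{\mathrm i\theta}\bigl(e^{\mathrm i\theta Z}-\mathbb Ee^{\mathrm i\theta Z}\bigr)d\theta .
$$

Define $F_n=\int_{-T}^T\kappa(\theta)E_n(\theta)/(\mathrm i\theta)\,d\theta\in\mathcal H_n$. For $n\ge2$, (11) gives $\|F_n\|_2\le C3^{-n}\epsilon/h$. The term $F_1$ is the orthogonal projection of $g(Z)-\mathbb Eg(Z)$ onto $\mathcal H_1$, so (13) gives

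$$
\|F_1\|_2\le\sqrt{\operatorname{Var}f(Z)}+C\epsilon/h .
$$

By (12), the corresponding integral of $E_\infty$ has $L^2$ norm at most

$$
2\epsilon\int\max(1,|\theta|)e^{-\theta^2/4}d\theta\le C\epsilon .
$$

Let $F_\infty$ be this integral plus the centered version of $f(Z)-g(Z)$. By (13), $\mathbb E|F_\infty|\le C\epsilon$, which proves (10). □

**Lemma 2 (Local variance).** *If $w_i=\mathbb E[\mathbf 1\{Z_i>z_i\}-f_i(Z_i)]$, then $\operatorname{Var}f_i(Z_i)\le C(w_i+\epsilon_i)/h_i^2$.*

*Proof.* Drop the index $i$. Suppose first that $h\le1$. The functions $f$, $f^2$ and $\mathbf 1\{\cdot>z_i\}$ are monotone with values in $[0,1]$. By (7), replacing $Z$ by $\xi$ changes their means by at most $C\epsilon$. The Poincaré inequality and (8) then give

$$
\operatorname{Var}f(Z)\le\mathbb Ef'(\xi)^2+C\epsilon\le C(w+\epsilon)/h^2 .
$$

Now let $h>1$, $\eta=V_1/\sqrt M$ and $Z'=Z-\eta$. We have $|f'(z+y)-f'(z)|\le4\min(1,|y|)/h$, so

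$$
|f(Z)-f(Z')|\le|\eta|\bigl(f'(Z')+4\min(1,|\eta|)/h\bigr).
$$

Since $\eta$ and $Z'$ are independent, the Efron–Stein inequality gives $\operatorname{Var}f(Z)\le2\mathbb Ef'(Z')^2+32\epsilon^2/h^2$. By (6) and (8),

$$
\mathbb Ef'(Z')^2\le2\mathbb Ef'(Z)^2+\frac{32}{Mh^2}\le\frac{C(w+\epsilon^2)}{h^2}.
$$

As $\epsilon\le1$, the claim follows. □

### A.2 Proof of Theorem 1

Write $p_i=\Phi((\mathbb EY_i-t)/s_i)$. For a score vector $y$, let $I_i(y)$ indicate that $i$ is selected, and put $I_i=I_i(Y)$. Define

$$
\operatorname{mis}_\delta(y)=\bigl(\operatorname{av}\mathbf 1\{y_i\ge t+\delta\}-\alpha\bigr)_++\bigl(\operatorname{av}\mathbf 1\{y_i\le t-\delta\}-(1-\alpha)\bigr)_+ .
$$

This is exactly the fraction of examples that are rejected with $y_i\ge t+\delta$ or selected with $y_i\le t-\delta$. Also put $\psi_i=\psi((Y_i-t)/\delta)$. This equals $f_i(Z_i)$ with $z_i=(t-u_i)/s_i$ and $h_i=\delta/s_i$.

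**Lemma 3 (Misplaced examples).** *For every $\delta>0$, $\mathbb E\operatorname{mis}_\delta(Y)\le C(\omega^2/\delta^2+\epsilon)$.*

*Proof.* The first term of $\operatorname{mis}_\delta(Y)$ is at most $(\operatorname{av}\psi_i-\alpha)_+$. With $w=\operatorname{av}w_i\ge0$, equations (2) and (7) give $\mathbb E\operatorname{av}\psi_i\le\alpha-w+C\epsilon$.

Apply Lemma 1 with $a_i=1$ and $c_i=s_i$, so that $\omega_c=\omega$. By Lemma 2,

$$
\mathbb EX^2\le C(w+\epsilon)\,\omega^2/\delta^2 .
$$

Using $(x-b)_+\le x^2/(4b)$ for $b>0$, we conclude that

$$
\mathbb E(\operatorname{av}\psi_i-\alpha)_+\le\mathbb E(X-w-\epsilon)_++C\epsilon\le C(\omega^2/\delta^2+\epsilon).
$$

For the second term, apply the same argument to the pool $(-x_i)$ with budget $N-K$, whose threshold is $-t$. □

*Proof of Theorem 1.* **Step 1: measure utility from the threshold.** Let $\operatorname{clip}$ denote projection onto $[-B,B]$, and put $a_i=\operatorname{clip}(u_i)-\operatorname{clip}(t)$. Then $|a_i|\le\min(2B,|u_i-t|)$. Since $\operatorname{av}(I_i-p_i)=0$,

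$$
|G(\hat S)-G_*|\le\mathcal T(B)+|\operatorname{av}a_i(I_i-p_i)|.\tag{14}
$$

We need two bounds, valid for all $\delta>0$:

$$
|a_i|\Pr(|Y_i-t|\le\delta)\le2\delta+CB\epsilon_i,\qquad a_i^2\operatorname{Var}\psi_i\le16s_i^2.\tag{15}
$$

Put $D=|u_i-t|$. If $D\le2\delta$, the first bound is immediate. The second then holds because $\psi_i$ is a $(2/\delta)$-Lipschitz function of $Y_i$.

Suppose $D>2\delta$. On $[t-\delta,t+\delta]$, the $\mathcal N(u_i,s_i^2)$ density is at most

$$
s_i^{-1}\phi\bigl(D/(2s_i)\bigr)\le2\phi(1)/D\le1/(2D),
$$

and (7) gives the first bound. Moreover, $\psi_i=\psi((u_i-t)/\delta)$ unless $|Y_i-u_i|\ge D/2$. Chebyshev's inequality gives $\operatorname{Var}\psi_i\le4s_i^2/D^2$, which implies the second bound.

**Step 2: the retention law.** Let $\delta\ge\omega$, and write

$$
I_i-p_i=(I_i-\psi_i)+(\psi_i-\mathbb E\psi_i)+(\mathbb E\psi_i-p_i).
$$

The first difference vanishes unless $|Y_i-t|\le\delta$ or $i$ is counted by $\operatorname{mis}_\delta(Y)$. By (15) and Lemma 3,

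$$
\mathbb E|\operatorname{av}a_i(I_i-\psi_i)|\le C(\delta+B\omega^2/\delta^2+B\epsilon).
$$

For the second difference, Lemma 1 with $c_i=s_i$ and (15) give

$$
\mathbb E|\operatorname{av}a_i(\psi_i-\mathbb E\psi_i)|\le C(\omega+B\epsilon\omega/\delta+B\epsilon)\le C(\delta+B\epsilon).
$$

The third difference has absolute value at most $\Pr(|Y_i-t|\le\delta)+C\epsilon_i$, so it also contributes at most $C(\delta+B\epsilon)$.

If $\omega\le B$, choose $\delta=(B\omega^2)^{1/3}\ge\omega$ to obtain

$$
\mathbb E|\operatorname{av}a_i(I_i-p_i)|\le C\bigl((B\omega^2)^{1/3}+B\epsilon\bigr).\tag{16}
$$

If $\omega>B$, then (16) follows from $|a_i|\le2B$. Together with (14), this proves (3).

The first case of (4) follows by taking $B=b\sigma_u$ and noting that $b\ge1$. For the second, take $B=\sigma_u/(q^{1/4}+\epsilon^{1/2})$ and use $\mathcal T(B)\le\sigma_u^2/(4B)$.

**Step 3: Gaussian validation gradients.** Replace the validation set by $M'$ samples from $\mathcal N(\mu,M'\Sigma/M)$. This preserves the law of $Y$ and makes $\epsilon_i^2\le3/M'$. Letting $M'\to\infty$ removes the $\epsilon$ terms from (3), (4), (15), (16) and Lemma 3.

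For the tail bound, put $\delta=(LB\omega^2)^{1/3}$ and

$$
Q(y)=|\operatorname{av}a_i(I_i(y)-p_i)|+\operatorname{av}|a_i|\mathbf 1\{|y_i-t|\le3\delta\}+B\operatorname{mis}_\delta(y).
$$

By (15), (16) and Lemma 3, $\mathbb EQ(Y)\le C\delta$. Hence $Q(Y)\le2C\delta$ with probability at least $1/2$.

The vector $Y$ is a $\sqrt N\omega$-Lipschitz image of a standard Gaussian vector. By isoperimetry, with probability at least $1-e^{-L}$ there is a $y$ such that

$$
Q(y)\le2C\delta,\qquad\operatorname{av}(Y_i-y_i)^2\le2L\omega^2 .
$$

The fraction $\varrho$ of indices with $|Y_i-y_i|>\delta$ is then at most $2L\omega^2/\delta^2=2\delta/B$. Also, $\operatorname{mis}_{2\delta}(Y)\le\operatorname{mis}_\delta(y)+2\varrho$.

If $I_i(Y)\ne I_i(y)$, then $|y_i-t|\le3\delta$, or $|Y_i-y_i|>\delta$, or $i$ is counted by $\operatorname{mis}_\delta(y)$ or $\operatorname{mis}_{2\delta}(Y)$. Each case contributes $O(\delta)$ to $\operatorname{av}|a_i||I_i(Y)-I_i(y)|$. Thus $|\operatorname{av}a_i(I_i-p_i)|=O(\delta)$, and (14) proves part 2.

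**Step 4: other scores.** Let $J_i=\mathbf 1\{Y_i>t\}$. Apply Lemma 1 to the new features with $c_i=1$, $h_i=\epsilon_i$ and $z_i=(t-\mathbb EY_i)/s_i$. Then $\omega_c^2=\lambda$. By (7), both $\mathbb E|J_i-f_i(Z_i)|$ and $|\mathbb EJ_i-p_i|$ are at most $C\epsilon_i$. Hence, for any weights $|b_i|\le1$,

$$
\mathbb E|\operatorname{av}b_i(J_i-p_i)|\le C(\sqrt\lambda+\epsilon).
$$

One of the sets $\hat S$ and $\{i:Y_i>t\}$ contains the other, so $\operatorname{av}|I_i-J_i|=|\operatorname{av}(J_i-p_i)|$. Applying the last display with $b_i=1$ and with $b_i=\operatorname{clip}(u_i)/B$ proves part 3. □

### A.3 Proof of Theorem 2

Take $P=N$ and $x_i=e_i-N^{-1}\sum_ke_k$. The scores are then the centered coordinates of $\hat\mu$. We describe utilities and scores before centering. Centering preserves the ranking, shifts $G$ by a constant, and cannot increase $\omega$. In each construction, all centered scores have positive variance.

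**Cases (a) and (b).** Let $w=1/n$ with $n\ge100$, let $N$ be a multiple of $2n$, and put $K=\lfloor N\Phi(-1)/2\rfloor$. The pool has three groups:

- $N/2$ examples have utility $0$ and independent standard normal scores.
- $wN$ examples have utility $1$ and the common score $1+10w\xi$, with $\xi$ independent of the first group.
- The remaining examples have utility and score $-b$, where $b\in\{0,1\}$.

For large $N$, we have $\omega^2\le100w^3$. Fix $\xi$ and let $N\to\infty$. About $N/4>K$ scores in the first group are positive, so the third group is not selected. The members of the first group that outrank the second form a limiting fraction $\frac12\Phi(-1-10w\xi)$ of the pool.

If $\xi<0$, this fraction exceeds $\frac12\Phi(-1)$, and none of the second group is selected. If $\xi>1$, it is at most

$$
\tfrac12\Phi(-1)-5w\phi(1.1)<\tfrac12\Phi(-1)-w,
$$

and all of the second group is selected.

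For large $N$, the gain therefore takes two values that differ by $w$, each with probability at least $0.15$. So $\Delta\ge0.15w$.

With $b=1$, both $\sigma_u$ and $\Gamma$ are bounded below, and $q\le Cw^3$. With $b=0$, we have $\sigma_u^2=w(1-w)$ and $q\le Cw^2$, so $\sigma_uq^{1/4}\le Cw$. Letting $w\to0$ proves (a) and (b).

**Cases (c) and (d).** Let half of the utilities be $1$ and half be $-1$, with $K=N/2$. Suppose that the scores are a positive multiple of $\beta u_i+\xi_i$, where the $\xi_i$ are independent standard normals, independent of $\beta$. As $N\to\infty$, the median score tends to zero, so $G(\hat S)\to\Phi(\beta)-\frac12$.

For (c), take $\hat\mu_i=(1+w\xi)u_i+\xi_i$, so that $\beta=1+w\xi$. For small $w$ and large $N$, the events $\xi<0$ and $\xi>1$ give $\Delta\ge cw$. Meanwhile $\lambda\le2w^2$.

For (d), take $v=u+\sqrt{2M}\,\eta g$, where $\eta$ is Bernoulli$(1/2)$ and $g\sim\mathcal N(0,I_N)$ is independent of it. Then $\mathbb EV_i^4=6$ and $q,\lambda\le1/(N-1)$. Here $\beta=\sqrt{M/(2J)}$ with $J\sim\operatorname{Bin}(M,\frac12)$, where $J=0$ gives noiseless scores. For large $M$, the events $J\le M/2$ and $J\ge M/2+\sqrt M$ have probabilities bounded below. The values of $\Phi(\beta)$ on them differ by at least $cM^{-1/2}$. Taking $N$ large for each $M$ proves (d). □

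### A.4 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* The decreasing functions $t\mapsto\operatorname{av}\Phi((u_i-t)/s_i)$ converge pointwise to the continuous, strictly decreasing function $\mathbb E\Phi((\mathsf U-t)/\mathsf S)$. Hence the thresholds converge. By uniform integrability, $G_*$ and $\Gamma$ converge to the numerator and the positive denominator of $\rho_\infty(\alpha,1)$. Now pass to the limit in (3) for fixed $B$, and then let $B\to\infty$. □

*Proof of Theorem 3.* **Step 1: sufficiency.** Write $\mathsf U=\gamma\mathsf S\xi'$, with $\gamma>0$ and $\xi'$ standard normal and independent of $(\mathsf S,\xi)$. Put $k=\sqrt{1+\beta^2\gamma^2}$ and $\xi''=(\beta\gamma\xi'+\xi)/k$. The score is $k\mathsf S\xi''$, and

$$
\mathbb E[\mathsf U\mid\mathsf S,\xi'']=\frac{\beta\gamma}{k}\,\gamma\mathsf S\xi'' .
$$

Since $\gamma\mathsf S\xi''$ has the law of $\mathsf U$, the retention is $\beta\gamma/k$. This is (5).

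**Step 2: integrating the gain.** Suppose that $\rho_\infty(\alpha,\beta)=\rho_\infty(\beta)$. Put $W=\mathsf S\xi$ and

$$
H(\beta,\alpha)=\max_{\Pr(A)=\alpha}\mathbb E[(\beta\mathsf U+W)\mathbf 1_A].
$$

This is the integral of the quantile function of $\beta\mathsf U+W$ over $[1-\alpha,1]$. It is convex in $\beta$, and the maximizing event shows that $\rho_\infty(\beta)\Gamma_{\mathsf U}(\alpha)$ is a subgradient. Therefore

$$
H(\beta,\alpha)=H(0,\alpha)+\Gamma_{\mathsf U}(\alpha)\int_0^\beta\rho_\infty(b)\,db.\tag{17}
$$

Choose $z$ with $\Pr(\mathsf U>z)=\alpha$. Since $\mathbb E[W\mid\mathsf U]=0$, the event $\{\mathsf U>z\}$ gives the first inequality in

$$
0\le H(\beta,\alpha)-\beta\Gamma_{\mathsf U}(\alpha)\le\mathbb E\bigl[(\beta(\mathsf U-z)+W)_+-(\beta(\mathsf U-z))_+\bigr].
$$

The second follows by subtracting $\alpha\beta z$ from both terms. The integrand is bounded by $|W|$, and $\mathsf U$ has no atoms. As $\beta\to\infty$, the right side thus tends to $\mathbb E[W\mathbf 1\{\mathsf U>z\}]=0$.

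Comparing with (17), we get $H(0,\cdot)=c\,\Gamma_{\mathsf U}$, where $c=\lim_{\beta\to\infty}(\beta-\int_0^\beta\rho_\infty)$.

**Step 3: identifying the law.** Each $H(\beta,\cdot)$ is now a multiple of $\Gamma_{\mathsf U}$. The multiple is positive, because $\beta\mathsf U+W$ is centered and nonconstant. So $W$ has the law of $c\mathsf U$, and $\beta\mathsf U+W$ has the law of a positive multiple of $W$. Vectors with this projection property were studied by Eaton (1981).

Comparing variances shows that the last multiple is $\sqrt{1+\beta^2/c^2}$. Taking characteristic functions, for all $a,b>0$,

$$
\mathbb E\bigl[e^{\mathrm ia\mathsf U}e^{-b^2\mathsf S^2/2}\bigr]=\mathbb E\bigl[e^{-a^2\mathsf S^2/(2c^2)}e^{-b^2\mathsf S^2/2}\bigr].
$$

Uniqueness of Laplace transforms gives $\mathbb E[e^{\mathrm ia\mathsf U}\mid\mathsf S]=e^{-a^2\mathsf S^2/(2c^2)}$. Hence $\mathsf U/\mathsf S\sim\mathcal N(0,c^{-2})$, independently of $\mathsf S$. □

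### A.5 Proof of Theorem 4

**Step 1: the Bayes rule.** Write $G_\mu$ and $\Gamma_\mu$ to show the dependence on $\mu$, and let $e=\hat\mu/\|\hat\mu\|$. Under the uniform prior, the posterior density of $\mu$ is proportional to $\exp(M\langle\mu,\hat\mu\rangle/\sigma^2)$. By symmetry,

$$
\mathbb E[\mu\mid v_1,\dots,v_M]=k\,e,
$$

where $k\ge0$ depends only on $\|\hat\mu\|$. Also, $\mathbb Ek=\mathbb E\langle\mu,e\rangle=\|\mu\|\Psi$.

Marginally, $e$ is uniform on the unit sphere of the range of $\mathbf P$ and independent of $\|\hat\mu\|$. For any rule with output $S$,

$$
\mathbb EG_\mu(S)=\mathbb E[k\,G_e(S)]\le\mathbb Ek\cdot\mathbb E\Gamma_e=\Psi\,\mathbb E\Gamma_\mu .
$$

Equality holds for $\hat S$, which maximizes $G_e$. This proves part 1.

For an invariant pool, neither $\mathbb EG_\mu(\hat S)$ nor $\mathbb E\Gamma_\mu$ depends on the direction of $\mu$. Averaging part 1 over the pool, and bounding a worst case by an average, proves part 2.

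**Step 2: evaluating $\Psi$.** Put $a=q_0^{-1/2}$ and $D=a^2+r-1$, so that $\rho_0=a/\sqrt D$ and $q_0\rho_0^2=1/D$. For $X\sim\mathcal N(ae_1,I_r)$, we have $\Psi=\frac{d}{da}\mathbb E\|X\|$. The variable $\|X\|^2$ is chi-squared with $r+2J$ degrees of freedom, where $J\sim\operatorname{Poisson}(a^2/2)$.

Let $m_n$ be the mean of a chi variable with $n$ degrees of freedom. The gamma-function formula gives $m_nm_{n+1}=n$, and Jensen's inequality gives $m_n\le\sqrt n$. Thus

$$
m_{n+2}-m_n=1/m_{n+1},\qquad\sqrt n\le m_{n+1}\le\sqrt{n+1}.
$$

Differentiating the Poisson mixture gives $\Psi=a\,\mathbb E[1/m_{r+2J+1}]$. Applying Jensen's inequality to each side,

$$
(D+2)^{-1/2}\le\Psi/a\le\mathbb E(r+2J)^{-1/2}\le\mathbb E\|X\|^{-1}.
$$

The left inequality yields $\Psi/\rho_0\ge1-1/D$.

For $r\ge2$, Gaussian integration by parts gives

$$
\sqrt{D+1}\ge\mathbb E\|X\|=a\Psi+(r-1)\mathbb E\|X\|^{-1}\ge D\Psi/a .
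$$

Hence $\Psi/\rho_0\le1+1/(2D)$. For $r=1$, we simply have $\Psi\le1=\rho_0$. □

### A.6 Proof of Proposition 1

Let $B=\max_i|u_i|$, and condition on the second sample. The selector uses the features $x_i/(\gamma_is_i)$, where $\gamma_i=\hat s_i/s_i$ if $\hat s_i>0$ and $\gamma_i=1/s_i$ otherwise. Positive rescaling changes neither $\lambda$ nor $\epsilon$. By part 3 of Theorem 1, the conditional expected gain is within $CB(\sqrt\lambda+\epsilon)$ of

$$
\operatorname{av}u_i\Phi(u_i/s_i-t\gamma_i)\ \ge\ \operatorname{av}u_i\Phi(-t\gamma_i)\ =\ \operatorname{av}u_i\bigl(\Phi(-t\gamma_i)-\Phi(-t)\bigr).
$$

For all $t$ and all $\gamma>0$,

$$
|\Phi(\gamma t)-\Phi(t)|\le\min\bigl(\tfrac12,\phi(1)|\log\gamma|\bigr)\le|\gamma^2-1|.
$$

The predicted gain is therefore at least $-B\operatorname{av}|\hat s_i^2/s_i^2-1|$. This bound also covers indices with $\hat s_i=0$, for which the absolute value equals $1$.

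It remains to bound the estimation error. Let $V'_{ij}$ be $V_i$ evaluated at $v'_j$. Then

$$
\frac{\hat s_i^2}{s_i^2}=\frac1M\sum_jV_{ij}'^2-\Bigl(\frac1M\sum_jV'_{ij}\Bigr)^2 .
$$

Split each $V_{ij}'^2$ according to whether it exceeds $M$. The average of the small parts has variance at most $\epsilon_i^2$, and the average of the large parts has mean at most $\epsilon_i^2$. By (6),

$$
\mathbb E|\hat s_i^2/s_i^2-1|\le\epsilon_i+2\epsilon_i^2+1/M\le5\epsilon_i .
$$

Averaging over $i$ finishes the proof. □

## B Limitations

Our results concern one-step, first-order utility. Passing to the actual loss requires control of the Taylor remainder, as in Anonymous (2026, Theorem 3).

The factor $\sigma_u/\Gamma$ in (4) grows as the selection fraction shrinks, so Theorem 1 is most informative at a fixed fraction. For an exactly Gaussian anisotropic pool, the earlier bound is tighter and holds uniformly in $K$. We do not claim that the $\epsilon^{1/2}$ term for unbounded utilities is optimal.

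Section 5 shows that first-order analysis can produce gains below random selection. We have not tested whether this mechanism explains the failures observed in language-model experiments.
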